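\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\Chain}{\mathsf{Chain}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\Star}{\mathsf{Star}}

\begin{document}

\title{How Far Beyond Trees? A Dichotomy for Weighted Integral\\ Sum-Based Hierarchical Smoothing on Minor-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{Sum-Based Hierarchical Smoothing} problem of Benabbas, Lee, Oren and Ye, one changes the target values on a directed acyclic graph as little as possible, so that each vertex is worth at least as much as its children together. For the $\ell_1$-norm they find an optimal integral solution efficiently on rooted trees, even with vertex weights, and they prove that this is hard on general DAGs. We determine, among minor-closed classes of underlying graphs, exactly how far the result for trees can be extended.

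Fix an integer $p\ge1$, and let targets and weights be given in binary. We exhibit five families of graphs of treewidth two such that the weighted integral problem in the $\ell_p$-norm is NP-hard on every minor-closed class containing one of the families. The simplest consists of chains of triangles. On every other minor-closed class we give a combinatorial polynomial time algorithm. For the $\ell_1$-norm, the problem is NP-hard on cacti even with unit weights.
\end{abstract}

\section{Introduction}

Scores and counts attached to the topics of a taxonomy are usually estimated one topic at a time, so they need not respect the hierarchy. The estimated number of documents on \emph{science}, for example, may be smaller than the estimates for \emph{physics} and \emph{chemistry} combined. Benabbas, Lee, Oren and Ye~\cite{BLOY} formalized the repair of such data as the \emph{Sum-Based Hierarchical Smoothing} problem (SBHSP). The input is a directed acyclic graph (DAG) with a target value at each vertex. The goal is the nearest non-negative vector in which every vertex receives at least the total of its children.

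Their main result is a combinatorial $O(n^2)$ algorithm for rooted trees under the $\ell_1$-norm. It accepts vertex weights, and it returns an integral solution when the targets are integral, as one wants for counts. They also show that on general DAGs the integral problem is as hard to approximate as Set Cover, and they ask for extensions of their algorithm beyond trees.

There is much room between these results. A taxonomy in which some topics have a second parent may still be very close to a tree, while the Set Cover reduction gives hard instances only on graphs of large treewidth. It is natural to hope that the tree algorithm extends to bounded treewidth, or at least to \emph{cacti}, the connected graphs in which every edge lies on at most one cycle.

A first difficulty appears on a triangle. Take edges $(u,m)$, $(u,s)$ and $(m,s)$, directed from child to parent. Give $u,m,s$ target $1$ and weights $2,1,3$. The vector $(\frac12,\frac12,1)$ is feasible and costs $\frac32$, whereas every feasible integral vector costs at least $2$. The triangle has multiplied a value by two. We show that a row of triangles can do enough arithmetic to encode Subset Sum.

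\paragraph{Contributions:}
We classify the weighted integral problem, with numbers in binary, on \emph{every} minor-closed class of underlying graphs and for every fixed integer $p\ge1$ (Theorem~\ref{thm:main}). The problem is NP-hard if the class contains one of five explicit families of treewidth two. Otherwise there is a constant $k$ such that deleting at most $k$ vertices from any connected graph of the class leaves only trees with at most $k$ extra edges each. On such graphs we solve the problem in polynomial time. Thus, unless $\mathrm P=\mathrm{NP}$, these are precisely the minor-closed classes to which an exact integral algorithm for weighted trees can be extended.

We add three complements. For $p=1$ the problem is NP-hard on cacti with unit weights. The weighted $\ell_1$ problem is W[1]-hard in the parameter $k$, so the exponent of our algorithm cannot be made independent of $k$ unless $\mathrm{FPT}=\mathrm{W}[1]$. Finally, if targets and weights are written in unary, the boundary moves to bounded treewidth.

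Linear programming duality is used in~\cite{BLOY} to prove an algorithm optimal. Our lower bounds use it in the opposite direction. We first choose a dual solution, and then choose targets and weights so that a vector meets the dual bound only if it solves a prescribed system of equations.

\paragraph{Organization:}
Section~\ref{sec:prev} reviews related results, and Section~\ref{sec:prelim} states the classification. Section~\ref{sec:lower} proves the lower bound for $\ell_1$. Section~\ref{sec:structure} describes the classes that escape it, and Section~\ref{sec:alg} gives the algorithm for them. Open problems are in Section~\ref{sec:concl}. Appendix~\ref{app:unit} removes the weights, Appendix~\ref{app:lp} proves the lower bound for $p\ge2$, and Appendix~\ref{app:param} treats the parameter $k$ and unary inputs.

\section{Previous Work}\label{sec:prev}

Later work on the constraints of~\cite{BLOY} has studied statistical estimation on rooted trees~\cite{CL,Wang}. We are not aware of an earlier classification of the integral problem by graph structure.

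The closest results concern general integer programs with small coefficients. Eiben et al.~\cite{EGK} prove NP-hardness for coefficients in $\{0,\pm1\}$ and incidence treedepth five. They use the Chinese remainder encoding of Stockmeyer and Meyer~\cite{SM}, and simulate a large coefficient by many copies of a variable. Our reduction for the two star-shaped families follows that plan. Bria\'nski, Lassota, Pek\'arkov\'a, Pilipczuk and Reuter~\cite{BLP} prove NP-hardness when every variable occurs in at most two consecutive equations and the coefficients have absolute value at most $8$. They multiply a number by a large power of one prime, inspect it modulo a power of another, and then restore it. Our reduction for the other three families uses this device, with a different encoding. Neither theorem applies directly to SBHSP, where the DAG dictates the entire constraint matrix and equations can be imposed only through the objective.

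On the algorithmic side, integer programs with bounded coefficients are tractable when deleting a bounded number of rows and columns leaves blocks of bounded \emph{size}~\cite{HKW,DEG}. Our blocks may be arbitrarily large. Aprile et al.~\cite{AFJ} treat certain nearly totally unimodular matrices, but assume bounded subdeterminants, which ours do not have. We combine a bound on circuits with the scaling method of Hochbaum and Shanthikumar~\cite{HS} and a dynamic program of the kind given by Ganian, Ordyniak and Ramanujan~\cite{GOR}.

Minor-closed classes of integer programs with two nonzero entries per row are studied in~\cite{CGK}. Describing a graph parameter by finitely many families of unavoidable minors is a standard approach, surveyed in~\cite{PPT}. Chains of triangles play this role in the kernelization of Vertex Cover~\cite{BJS}.

\section{Preliminaries}\label{sec:prelim}

Let $D=(V,E)$ be a DAG on $n$ vertices, with edges directed from child to parent. We write $C(v)$ for the children of $v$ and $A(v)$ for its parents. A \emph{source} has no children and a \emph{sink} has no parents. Each vertex has an integer target $a_v\ge0$ and an integer weight $w_v\ge1$, given in binary unless stated otherwise. For a vector $x$ define
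\[
\sigma_v(x)=x_v-\sum_{u\in C(v)}x_u,\qquad f(x)=\sum_{v\in V}w_v|x_v-a_v|^p .
\]
We call $\sigma_v(x)$ the \emph{slack} at $v$ and $f(x)$ the \emph{cost}. A vector is \emph{feasible} if all its slacks are non-negative, which implies $x\ge0$. For a class $\G$ of simple undirected graphs, $\IS_p(\G)$ is the problem of finding a feasible integral vector of minimum cost, when the underlying graph of $D$ belongs to $\G$.

A \emph{minor} of a graph is obtained by deleting vertices and edges and by contracting edges. The \emph{cyclomatic number} of a connected graph is $|E|-|V|+1$. We call a graph \emph{$k$-treelike} if from each of its components one can delete at most $k$ vertices so that every remaining component has cyclomatic number at most $k$.

Let $t\ge2$. The \emph{windmill} $W_t$ consists of $t$ triangles sharing one vertex, its \emph{hub}. The hub of $K_{2,t}$ is one vertex on the side of size two. We use three constructions.
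\begin{itemize}
\item $\Chain_t$ is a path with $t$ edges, together with one new vertex (an \emph{apex}) for each edge, adjacent to both ends of that edge.
\item $\Path_t(H)$ consists of $t$ disjoint copies of $H$ whose hubs are joined in a path.
\item $\Star_t(H)$ consists of $t$ disjoint copies of $H$ whose hubs are joined to one new vertex.
\end{itemize}
As $t$ varies, we obtain \emph{the five families}
\[
\Chain_t,\qquad \Path_t(W_t),\qquad \Path_t(K_{2,t}),\qquad \Star_t(W_t),\qquad \Star_t(K_{2,t}).
\]
All these graphs have treewidth two, and each is a subgraph of the next member of its family.

\begin{thm}\label{thm:main}
Let $p\ge1$ be an integer and let $\G$ be a minor-closed class.
\begin{enumerate}
\item[(i)] If $\G$ contains all members of one of the five families, then $\IS_p(\G)$ is NP-hard.
\item[(ii)] Otherwise there is a $k$ such that every graph in $\G$ is $k$-treelike, and $\IS_p(\G)$ is solvable in polynomial time.
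\end{enumerate}
\end{thm}

Part (i) is proved in Theorems~\ref{thm:lower} and~\ref{thm:lp}. In part (ii) there is a single $t$ for which $\G$ excludes all five graphs of index $t$, so the claim follows from Theorems~\ref{thm:structure} and~\ref{thm:alg}.

\section{The Lower Bound for $\ell_1$}\label{sec:lower}

\begin{thm}\label{thm:lower}
If a minor-closed class $\G$ contains one of the five families, then $\IS_1(\G)$ is NP-hard, even with weights $O(n)$. For the family $\Chain_t$, weights at most $6$ and maximum degree $4$ suffice.
\end{thm}

The proof has three steps. We show that the objective can force the constraints to hold with equality. We then isolate two hard problems about the residues of a single integer. Finally, we express these problems by equations on minors of the five families.

\paragraph{Forcing equalities}
Call a vector \emph{balanced} if its slack is zero at every non-source. A balanced vector is determined by its values at the sources, and it is monotone in these values. A \emph{balance system} is a DAG without isolated vertices, together with an integer interval $[l_u,r_u]$ for each source $u$. A \emph{solution} is a balanced vector $\xi\in\Z^V$ that lies in the given interval at each source and vanishes at each sink. Negative values are allowed.

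Let $\alpha\in\Z^V$ be zero at the sources and positive elsewhere, and put $\beta_v=\sum_{z\in A(v)}\alpha_z-\alpha_v$. Exchanging the order of summation gives, for every $x$,
\begin{equation}\label{eq:dual}
\sum_v\alpha_v\sigma_v(x)=-\sum_v\beta_vx_v .
\end{equation}

\begin{lemma}\label{lem:encode}
Given a balance system on $D$, one can compute in polynomial time targets and weights on $D$ and an integer $K$ such that the system has a solution if and only if some feasible integral vector has $\ell_1$-cost at most $K$.
\end{lemma}

\begin{proof}
Extend $l$ and $r$ to balanced vectors. Every solution satisfies $l\le\xi\le r$. If $l_v>0$ at some sink, there is no solution and we take $K=-1$. Assume that this does not happen.

Let $\alpha_v$ be the number of edges on a longest directed path ending at $v$. A parent has a larger value than its child, so $\beta_v\ge1$ at non-sinks, while $\beta_v=-\alpha_v$ at sinks. Set
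\[
(a_v,w_v)=\begin{cases}(r_v-l_v,\ \beta_v)&\text{if $v$ is not a sink,}\\ (-l_v,\ \alpha_v+1)&\text{if $v$ is a sink,}\end{cases}
\qquad K=\sum_v\beta_va_v .
\]
Then $w_v|x_v-a_v|\ge\beta_v(a_v-x_v)$ for all $v$. Equality means $x_v\le a_v$ at a non-sink and $x_v=a_v$ at a sink. Summing and using~\eqref{eq:dual}, every feasible $x$ satisfies
\[
f(x)\ \ge\ K+\sum_v\alpha_v\sigma_v(x)\ \ge\ K .
\]
Hence $x$ is feasible with $f(x)\le K$ exactly when it is balanced, $0\le x_v\le r_v-l_v$ at the non-sinks, and $x_v=-l_v$ at the sinks. For integral $x$, this says that $x+l$ is a solution.
\end{proof}

\paragraph{Residue tests}
A \emph{test} is a triple of integers $(M,c,d)$ with $M\ge2$ and $0\le c,d<M$. An integer $y$ \emph{passes} it if $(y-c)\bmod M\le d$. In other words, a test confines $y\bmod M$ to a nonempty cyclic interval.

\begin{lemma}\label{lem:tests}
The following problems on a list of tests $(M_j,c_j,d_j)$, $1\le j\le J$, are NP-hard.
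\begin{enumerate}
\item[(a)] Decide whether some integer passes all tests, where the moduli are written in unary and each test forbids a single residue.
\item[(b)] Decide whether some multiple of $Q$ passes all tests, where the moduli have no prime factors other than $2$ and $3$, and $Q$ is a given power of $3$ with $Q>2\sum_jM_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the reduction from 3-SAT of~\cite{SM}. Associate the $i$th prime with the $i$th variable, and forbid all residues except $0$ and $1$ modulo that prime. For each clause, take the product of its primes as the modulus and forbid the one residue that falsifies the clause. The moduli are polynomially bounded, and correctness follows from the Chinese remainder theorem.

For (b) we reduce from Subset Sum~\cite{GJ}, with positive numbers $g_1,\dots,g_m$ and target $0\le g\le\sum_ig_i$. Let $T$ be the least power of $3$ exceeding $\sum_ig_i$, and let $P$ be the least power of $2$ exceeding $T$. Since $P$ is invertible modulo $T$, there are $1\le b_i<T$ and $0\le c<T$ with
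\[
b_iP^{i-1}\equiv g_i,\qquad cP^m\equiv-g\pmod T .
\]
For each $i$, two tests modulo $P^i$ forbid the intervals $[P^{i-1},b_iP^{i-1})$ and $[(b_i+1)P^{i-1},P^i)$. Together they say that the $i$th lowest digit of $y \bmod P^m$ in base $P$ is $0$ or $b_i$. A last test requires $y\bmod TP^m\in[cP^m,(c+1)P^m)$. Thus $y$ passes all tests if and only if, for some $I\subseteq\{1,\dots,m\}$,
\[
y\equiv y_I:=cP^m+\sum_{i\in I}b_iP^{i-1}\pmod{TP^m}.
\]
Let $Q$ be the least power of $3$ exceeding twice the sum of the moduli. Then $\gcd(Q,TP^m)=T$, so some multiple of $Q$ is congruent to $y_I$ if and only if $T$ divides $y_I$. This means $\sum_{i\in I}g_i\equiv g\pmod T$. Both sides lie in $[0,T)$, so the congruence is an equality. All numbers have polynomially many bits.
\end{proof}

\paragraph{The gadgets}
We now write the name of a vertex for its value in a solution. A \emph{flower of order $q\ge2$} at a vertex $h$, its hub, comes in two types.
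\begin{itemize}
\item The \emph{windmill type} has $q-1$ triangles. Each has its own source $u$ and sink $s$, and edges $(u,h)$, $(u,s)$, $(h,s)$.
\item The \emph{$K_{2,q}$ type} has a source $g$, a sink with children $g$ and $h$, and $q-1$ vertices $u$ with edges $(g,u)$, $(u,h)$.
\end{itemize}
In both types the sinks force $u=-h$ for each of the $q-1$ children $u$ of $h$ in the flower. Balance at $h$ therefore reads
\begin{equation}\label{eq:flower}
q\,h=\text{the sum of the children of $h$ outside the flower.}
\end{equation}

A \emph{link} is a DAG with two distinguished sources $y,y'$, its \emph{ends}. We use the following links.
\begin{itemize}
\item \emph{Noise.} A sink has children $y,y',e$, where $e$ is a new source, called a \emph{noise source}. This forces $e=-y-y'$. Omitting $e$ gives the \emph{negation} link, which forces $y'=-y$.
\item \emph{One triangle.} A vertex $m$ has the child $y$, and a sink has children $y,m,y'$. This forces $y'=-2y$.
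\item \emph{Two triangles.} There is a new source $u$. A vertex $m$ has children $y,u$, a sink $s$ has children $y,m$, and a sink $s'$ has children $u,m,y'$. The sink $s$ forces $u=-2y$, hence $m=-y$, and then $s'$ forces $y'=3y$.
\item \emph{Flower.} The hub $h$ of a flower of order $q\in\{2,3\}$ has the extra child $y'$, and a new sink has children $h,y$. By~\eqref{eq:flower} this forces $y'=-qy$.
\end{itemize}
Conversely, any integer values satisfying the stated relation extend to the whole link. In this extension no source, except possibly a noise source, exceeds the larger end in absolute value.

We concatenate links, in either direction, by identifying ends. The ends remain sources, so the result is acyclic. Using negation together with either the two triangle links or the flower links of one type, we can force $y'=\pm2^i3^jy$, with either sign, by at most $i+j+1$ links.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
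By Lemma~\ref{lem:encode} it suffices to build balance systems. Write $\Pi=\prod_jM_j$.

\emph{The two star families.} Take an instance of Lemma~\ref{lem:tests}(a) and create a source $y$. For each test create a flower of order $M_j$, of the type matching the family. Its hub $h_j$ gets two extra children: $y$, and a new noise source $e_j$ with interval $[-c_j-d_j,-c_j]$. By~\eqref{eq:flower} we have $M_jh_j=y+e_j$, which is solvable exactly when $y$ passes the test. If some $y$ passes all tests, then one with $0\le y<\Pi$ does. Hence we may give all other sources the interval $[-B,B]$ with $B=2\Pi$. The underlying graph is a subgraph of $\Star_t(W_t)$ or $\Star_t(K_{2,t})$ for large $t$.

\emph{The other three families.} Take an instance of Lemma~\ref{lem:tests}(b). Arrange sources
$y_0,z_1,y_1,\dots,z_J,y_J$
in a row, and impose between neighbours the relations
\begin{equation}\label{eq:restore}
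Qy_{j-1}-M_jz_j\in[c_j,c_j+d_j],\qquad Qy_j-M_jz_j\in[c_j,c_j+d_j].
\end{equation}
To impose $Qy-Mz\in[c,c+d]$, lead one sequence of links from $y$ to a source of value $-Qy$ and another from $z$ to a source of value $Mz$. Join these two sources by a noise link with interval $[c,c+d]$. The whole system is a single concatenation of polynomially many links.

Subtracting the relations in~\eqref{eq:restore} gives $Q|y_j-y_{j-1}|\le d_j<Q$. So in any solution all $y_j$ equal one integer $y$, and $Qy$ passes every test. Conversely, if $Qy$ passes every test, we may assume $0\le y<\Pi$. Then~\eqref{eq:restore} has a solution with $|M_jz_j|\le2Q\Pi$. Hence we may give all sources other than the noise sources the interval $[-B,B]$ with $B=2Q\Pi$.

It remains to identify the graph. If we multiply by flower links of one type, it is a path in which some vertices carry a flower or a pendant leaf. This is a subgraph of $\Path_t(W_t)$ or $\Path_t(K_{2,t})$ for large $t$.

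If we multiply by triangle links, it is a path in which some edges carry an apex and some vertices carry a pendant leaf. (In the two-triangle link the path is $y,m,s',y'$, and the apexes are $s$ and $u$.) Such a graph is a minor of $\Chain_t$ for large $t$: delete the unwanted apexes, and turn an apex into a leaf by contracting its path edge.

Directed paths in our systems have at most three edges, so Lemma~\ref{lem:encode} produces weights $O(n)$. In the triangle construction, inner vertices of links have weight at most $3$ and degree at most $4$. Each link adds at most $3$ to the weight of an end and at most $2$ to its degree. This gives the last claim.
\end{proof}

\begin{remark}
Written directly as equations, the relations $y'=\pm y,\pm2y,\pm3y$ and $y+y'+e=0$ form a path-like integer program in the sense of~\cite{BLP}. So their hardness theorem holds with coefficients of absolute value at most $3$ in place of $8$.
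\end{remark}

\section{The Remaining Classes}\label{sec:structure}

For large $t$, each of the five graphs is connected and contains $k+1$ disjoint connected subgraphs of cyclomatic number above $k$. It is therefore not $k$-treelike. The next theorem says that there is no other obstruction.

\begin{thm}\label{thm:structure}
For every $t\ge2$ there is a $k$ such that every graph having none of the five graphs of index $t$ as a minor is $k$-treelike.
\end{thm}

We first find a chain, a windmill or a $K_{2,t}$ in any connected graph with many cycles, and then connect many such pieces. Both steps use the following fact, which follows by counting the vertices of a breadth-first search tree:
\begin{itemize}
\item[($*$)] A connected graph with more than $(2t)^{2t}$ vertices has a vertex of degree at least $t$ or a path on $2t$ vertices.
\end{itemize}

\begin{lemma}\label{lem:cyc}
For every $t\ge2$ there is a $c(t)$ such that every connected graph of cyclomatic number above $c(t)$ has $\Chain_t$, $W_t$ or $K_{2,t}$ as a minor.
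\end{lemma}

\begin{proof}
Let $G$ be a connected graph that contains a cycle and has none of these minors. Deleting a vertex of degree one preserves the cyclomatic number, so assume that all degrees are at least two. Note that a path together with an outside vertex adjacent to $2t$ of its vertices has a $W_t$ minor, obtained by pairing consecutive neighbours.

Let $P$ be any path in $G$, possibly a single vertex. Each component of $G-V(P)$ has at least one neighbour on $P$. It has fewer than $2t$, since otherwise contracting it gives $W_t$. We count these components.

A component with a single neighbour $v$ induces, together with $v$, a connected graph with at most one vertex of degree one. This graph contains a cycle, so it has a triangle through $v$ as a minor. There are at most $t-1$ such components, since otherwise contracting $P$ gives $W_t$.

For each other component choose two neighbours, and call the subpath of $P$ between them its \emph{span}. If $t$ spans share an edge, contract their components and both sides of that edge to get $K_{2,t}$. If $t$ spans are pairwise edge-disjoint, contract their components, and contract all edges of $P$ except one in each of these spans. This gives $\Chain_t$. Intervals that cover each edge at most $t-1$ times can be split into $t-1$ classes of edge-disjoint intervals, so there are at most $(t-1)^2$ spans.

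Thus $G-V(P)$ has fewer than $t^2$ components, and fewer than $L=2t^3$ vertices of $P$ have a neighbour outside $P$. In particular, an induced path contains fewer than $L$ vertices of degree at least three.

Next we bound the degree of a vertex $v$. Contract a component of $G-v$ until all its vertices are neighbours of $v$, never merging two such neighbours. In the result, a vertex of degree at least $t$ would give $K_{2,t}$ together with $v$, and a path on $2t$ vertices would give $W_t$. By ($*$), all degrees in $G$ are at most $\Delta=t^2(2t)^{2t}$.

If $G$ is not a cycle, grow a breadth-first search tree from a vertex of degree at least three. Its paths from the root are induced, and it does not branch at vertices of degree two. So $G$ has at most $\Delta^L$ vertices of degree at least three. Its cyclomatic number $1+\frac12\sum_v(\deg v-2)$ is then at most $1+\Delta^{L+1}$.
\end{proof}

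\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We use two results of Robertson and Seymour~\cite{RS}. First, the graphs excluding a fixed planar minor have bounded treewidth. Second, in a graph of treewidth at most $\omega$, any family of connected subgraphs either has $m$ vertex-disjoint members or can be hit by a set of at most $m(\omega+1)$ vertices.

Let $G$ be connected, with none of the five minors. Since $\Chain_t$ is planar, $G$ has treewidth at most some $\omega=\omega(t)$. Apply the second result, with $m=2(2t)^{2t}+2$, to the connected subgraphs of cyclomatic number above $c(t+2)$. If the hitting set exists, then $G$ is $k$-treelike for $k=\max\{m(\omega+1),c(t+2)\}$.

Suppose instead that there are $m$ disjoint members. By Lemma~\ref{lem:cyc}, more than $(2t)^{2t}$ of them have the same graph $H\in\{W_{t+2},K_{2,t+2}\}$ as a minor. Contract these minors, and absorb all other vertices into them. We get a connected minor of $G$ whose vertex set is partitioned into copies of $H$.

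The \emph{poles} of $H$ are the hub if $H$ is a windmill, and both vertices of the small side otherwise. Every non-pole is adjacent to every pole. After contracting at most two non-poles into a pole, a copy still contains $W_t$ or $K_{2,t}$, respectively, with that pole as its hub. Apply ($*$) to the graph obtained by shrinking each copy to a vertex.

If one copy is adjacent to $t$ others, contract it to a single vertex. In each of the others, contract the point of attachment into a pole if it is not one already. This gives $\Star_t(W_t)$ or $\Star_t(K_{2,t})$.

Otherwise $2t$ copies are joined in a row by edges. Each has an entry and an exit vertex, taken equal for the first copy and for the last. Call a copy \emph{crossed} if its entry and exit are distinct poles. Keep $t$ copies that are all crossed or all uncrossed, and contract the others into the connecting edges. In an uncrossed copy, the entry and exit can be contracted into one pole, so we get $\Path_t(W_t)$ or $\Path_t(K_{2,t})$. A crossed copy has a triangle through its entry and exit as a minor, so contracting the connecting edges gives $\Chain_t$. Each case contradicts the choice of $G$.
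\end{proof}

\section{The Algorithm}\label{sec:alg}

\begin{thm}\label{thm:alg}
For fixed integers $k,p\ge1$, the weighted integral problem on $k$-treelike graphs is solvable in time $n^{O(k^2)}$ times a polynomial in the input length.
\end{thm}

The algorithm solves the problem on successively finer grids. We show that each refinement needs to move every coordinate by only polynomially many grid steps, and we find the best such move by dynamic programming.

Components can be treated separately, so let the underlying graph $G$ be connected. By exhaustive search, find a set $X$ of at most $k$ vertices such that all components of $G-X$ have cyclomatic number at most $k$. Let $\Gamma$ be the $n\times2n$ matrix of the equations $x_v-\sum_{u\in C(v)}x_u-\sigma_v=0$ in the unknowns $(x,\sigma)$. A \emph{circuit} is a nonzero integral vector in the kernel of $\Gamma$ with minimal support and coprime entries.

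\begin{lemma}\label{lem:circuit}
The entries of every circuit have absolute value at most $\kappa=\gamma_kn^{6k+1}$, where $\gamma_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Deleting the rows and columns that belong to $X$ leaves a block diagonal matrix, with one block for each component of $G-X$. Consider a component with $n'$ vertices and $m'$ edges. The bipartite graph of nonzero entries of its block is connected and has $3n'$ vertices and $2n'+m'$ edges. So its cyclomatic number is at most $k$. The nonzero terms of a subdeterminant correspond to the perfect matchings of a subgraph. Their symmetric differences with one fixed such matching are distinct elements of the cycle space. Hence all subdeterminants of a block have absolute value at most $2^k$.

Let $S$ be the support of a circuit. The submatrix $\Gamma_S$ on these columns has rank $|S|-1$. Deleting the at most $k$ rows and $2k$ columns of $X$ lowers the rank by at most $3k$. In each remaining block choose a nonsingular square submatrix of maximum size. These form a block diagonal matrix $\Gamma_{11}$ of order at least $|S|-1-3k$. After reordering,
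\[
\Gamma_S=\begin{pmatrix}\Gamma_{11}&\Gamma_{12}\\ \Gamma_{21}&\Gamma_{22}\end{pmatrix},
\]
where the right part has $q\le3k+1$ columns. We have $q\ge1$ because the columns of $\Gamma_S$ are dependent.

The determinant of $\Gamma_{11}$ may be exponentially large, but the determinant of each of its blocks divides $L=(2^k)!$. So $L\Gamma_{11}^{-1}$ is integral, with entries of absolute value at most $2^kL$. The matrix $F=L(\Gamma_{22}-\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12})$ is therefore integral, with entries $O_k(n^2)$.

The kernel of $\Gamma_S$ consists of the vectors $(-\Gamma_{11}^{-1}\Gamma_{12}z,\,z)$ with $Fz=0$. It is one-dimensional, so $F$ has rank $q-1\le3k$. By Cramer's rule there is a nonzero integral $z$ with $Fz=0$ and entries $O_k(n^{6k})$. Then $(-L\Gamma_{11}^{-1}\Gamma_{12}z,\,Lz)$ is a nonzero integer multiple of the circuit, with entries $O_k(n^{6k+1})$.
\end{proof}

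Call a vector \emph{$\eta$-optimal} if it has minimum cost among the feasible vectors in $\eta\Z^V$.

\begin{lemma}\label{lem:scale}
If $x$ is $2\eta$-optimal, then some $\eta$-optimal $y$ satisfies $\|y-x\|_\infty\le4n\kappa\eta$.
\end{lemma}

\begin{proof}
Append to each vector its slacks, so that feasible vectors become non-negative kernel vectors of $\Gamma$. Choose an $\eta$-optimal $y$ nearest to $x$ in the $\ell_1$-distance. By conformal decomposition~\cite{Roc}, $y-x=\sum_i\lambda_ig_i$, where there are at most $2n$ terms, $\lambda_i>0$, and each $g_i$ is a circuit whose nonzero entries agree in sign with those of $y-x$.

Suppose that some $\lambda_i\ge2\eta$, and put $g=2\eta g_i$. Each coordinate of $x+g$ and of $y-g$ lies between those of $x$ and $y$. Both vectors are therefore feasible, and convexity in each coordinate gives $f(x+g)+f(y-g)\le f(x)+f(y)$. Since $x+g$ lies on the coarser grid, $f(x+g)\ge f(x)$. So $y-g$ is $\eta$-optimal and nearer to $x$, a contradiction. Hence all $\lambda_i<2\eta$, and the bound follows.
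\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Start with $x=0$ and the least power of two $\eta\ge\max\{1,2\max_va_v\}$. This $x$ is $\eta$-optimal, since no positive multiple of $\eta$ is closer to a target than $0$ is. While $\eta>1$, halve $\eta$ and replace $x$ by a cheapest feasible vector $x+\eta\delta$ with $\delta\in\Z^V$ and $\|\delta\|_\infty\le U:=4n\kappa$. By Lemma~\ref{lem:scale}, the final vector is $1$-optimal.

To find $\delta$, note that each component of $G-X$ becomes a forest after deleting at most $k$ further vertices. This gives a tree decomposition of $G$ of width at most $2k+1$. Put it in the standard form in which each node introduces a vertex, introduces an edge, forgets a vertex, or joins two equal bags, and each edge is introduced once.

A state records two numbers for each vertex $v$ of the bag: the value $\delta_v$, and the sum of $\delta_u$ over the edges $(u,v)$ introduced so far. For each state we store the least cost of the forgotten vertices. Introducing an edge updates one sum. A join combines states with equal values and adds their sums. When $v$ is forgotten its sum is complete, so we check its constraint and add its cost.

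\paragraph{Running Time}
Every recorded number is an integer of absolute value at most $nU$. One refinement thus takes $(nU)^{O(k)}=n^{O(k^2)}$ operations on numbers of polynomial length. There are $O(\log(2+\max_va_v))$ refinements.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Exact integral smoothing extends from weighted trees to $k$-treelike graphs for each fixed $k$. Among minor-closed classes it extends no further, unless $\mathrm P=\mathrm{NP}$. The lower bounds concern integrality; they do not rule out a fast combinatorial algorithm for the real-valued problem on DAGs.

With unit weights our classification covers only $p=1$ and classes that are also closed under subdividing edges and attaching leaves. We do not know whether the boundary for unit weights is the same on all minor-closed classes. It would also be interesting to reduce the exponent $O(k^2)$, and to classify the variant proposed in~\cite{BLOY} in which a vertex is compared with the average of its children.

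\begin{thebibliography}{BLOY11}

\bibitem[AFJ+24]{AFJ} M.~Aprile, S.~Fiorini, G.~Joret, S.~Kober, M.~T. Seweryn, S.~Weltge, and Y.~Yuditsky. Integer programs with nearly totally unimodular matrices: the cographic case. arXiv:2407.09477.

\bibitem[BJS22]{BJS} M.~Bougeret, B.~M.~P. Jansen, and I.~Sau. Bridge-depth characterizes which minor-closed structural parameterizations of vertex cover admit a polynomial kernel. \emph{SIAM J. Discrete Math.}, 36, 2022.

\bibitem[BLOY11]{BLOY} S.~Benabbas, H.~C. Lee, J.~Oren, and Y.~Ye. Efficient sum-based hierarchical smoothing under $\ell_1$-norm. arXiv:1108.1751.

\bibitem[BLP+25]{BLP} M.~Bria\'nski, A.~Lassota, K.~Pek\'arkov\'a, M.~Pilipczuk, and J.~Reuter. On integer programs that look like paths. arXiv:2510.22430.

\bibitem[CGK+25]{CGK} M.~Choi, M.~Gorsky, G.~Kim, C.~McFarland, and S.~Wiederrecht. Odd-cycle-packing-treewidth: on the maximum independent set problem in odd-minor-free graph classes. arXiv:2511.10019.

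\bibitem[CL16]{CL} S.~Chatterjee and J.~Lafferty. Denoising flows on trees. arXiv:1602.08048.

\bibitem[DEG+17]{DEG} P.~Dvo\v{r}\'ak, E.~Eiben, R.~Ganian, D.~Knop, and S.~Ordyniak. Solving integer linear programs with a small number of global variables and constraints. In \emph{IJCAI}, pages 607--613, 2017.

\bibitem[EGK+19]{EGK} E.~Eiben, R.~Ganian, D.~Knop, S.~Ordyniak, M.~Pilipczuk, and M.~Wrochna. Integer programming and incidence treedepth. In \emph{IPCO}, pages 194--204, 2019.

\bibitem[GJ79]{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem[GOR17]{GOR} R.~Ganian, S.~Ordyniak, and M.~S. Ramanujan. Going beyond primal treewidth for (M)ILP. In \emph{AAAI}, pages 815--821, 2017.

\bibitem[HKW10]{HKW} R.~Hemmecke, M.~K\"oppe, and R.~Weismantel. A polynomial-time algorithm for optimizing over $N$-fold 4-block decomposable integer programs. In \emph{IPCO}, pages 219--229, 2010.

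\bibitem[HS90]{HS} D.~S. Hochbaum and J.~G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM}, 37:843--862, 1990.

\bibitem[JKMS13]{JKMS} K.~Jansen, S.~Kratsch, D.~Marx, and I.~Schlotter. Bin packing with fixed number of bins revisited. \emph{J. Comput. Syst. Sci.}, 79:39--49, 2013.

\bibitem[PPT23]{PPT} C.~Paul, E.~Protopapas, and D.~M. Thilikos. An overview of universal obstructions for graph parameters. arXiv:2304.14121.

\bibitem[Roc69]{Roc} R.~T. Rockafellar. The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and Its Applications}, pages 104--127. Univ. of North Carolina Press, 1969.

\bibitem[RS86]{RS} N.~Robertson and P.~D. Seymour. Graph minors. V. Excluding a planar graph. \emph{J. Combin. Theory Ser. B}, 41:92--114, 1986.

\bibitem[SM73]{SM} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{STOC}, pages 1--9, 1973.

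\bibitem[Wan26]{Wang} S.~Wang. The minimax rate of denoising flows on trees. arXiv:2609.14091.

\end{thebibliography}

\appendix

\section{The Unweighted $\ell_1$-Norm Case}\label{app:unit}

In~\cite{BLOY} a weight is simulated by replacing a vertex with a path. That operation need not preserve cacti, so we subdivide edges instead.

\begin{thm}
Let $\G$ be closed under minors, subdividing edges and attaching leaves. If $\G$ contains one of the five families, then $\IS_1(\G)$ is NP-hard with unit weights. The unit-weight $\ell_1$ problem is also NP-hard on cacti of maximum degree five.
\end{thm}

\begin{proof}
Take a balance system from the proof of Theorem~\ref{thm:lower}. As in Lemma~\ref{lem:encode}, assume $l_v\le0$ at its sinks. Give each source a new child, which inherits its interval, and give each sink a new parent. Put $\alpha_v=0$ at the new sources, $\alpha_v=1$ at the old sinks, and $\alpha_v=|A(v)|+1$ elsewhere. Then subdivide each edge $(u,v)$ by $\alpha_v-1$ vertices, with $\alpha$-values $1,\dots,\alpha_v-1$ in the direction of the edge. These changes only copy values, so the balanced vectors of the new DAG correspond to those of the old one. Extend $l$ and $r$ accordingly.

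Every parent of a non-subdivision vertex now has $\alpha$-value $1$. Hence $\beta_v=1$ at the new sources and the subdivision vertices, $\beta_v=0$ at the old sinks, and $\beta_v=-1$ elsewhere. In these three cases set $a_v$ to $r_v-l_v$, $-l_v$ and $0$, respectively.

For feasible $x$ we have $|x_v-a_v|\ge\beta_v(a_v-x_v)$. Equality means $x_v\le r_v-l_v$ in the first case and $x_v=-l_v$ in the second, and it always holds in the third. By~\eqref{eq:dual}, a feasible integral $x$ has cost at most $\sum_v\beta_va_v$ exactly when it is balanced and $x+l$ restricts to a solution of the system. Applied to the triangle construction, the transformation yields a cactus of maximum degree at most five.
\end{proof}

\section{The $\ell_p$-norm}\label{app:lp}

For $p\ge2$ the cost has no corner with which to enforce the upper end of an interval. We replace the upper ends by one linear budget, and then imitate a linear objective by distant targets.

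\begin{thm}\label{thm:lp}
Let $p\ge2$ be an integer. If a minor-closed class $\G$ contains one of the five families, then $\IS_p(\G)$ is NP-hard.
\end{thm}

\begin{proof}
The \emph{noise} at a noise source $e$ is $\xi_e-l_e$. In a \emph{budgeted system} we keep the lower bounds $l_u$, drop all upper bounds $r_u$, and require the total noise to be at most a given integer $R\ge0$. We first adapt both reductions of Section~\ref{sec:lower} to budgeted systems, keeping the lower bound $-B$ at the other sources.

For the star families, replace the flower for a condition $y\not\equiv c\pmod M$ by $M$ flowers of order $M$. Their noise sources get lower bounds $-c'$, where $c'$ runs through $0,\dots,M-1$, except that $c$ is replaced by a second copy of $(c-1)\bmod M$. The least possible noise at such a source is $(c'-y)\bmod M$. These amounts sum to
\[
\binom M2+\big((c-1-y)\bmod M\big)-\big((c-y)\bmod M\big).
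\]
This is $\binom M2-1$ if $y\not\equiv c$, and it is larger by $M$ otherwise. So the budget $R=\sum_j\big(\binom{M_j}2-1\big)$ can be met exactly when some $y$ passes all tests.

For the other families, follow each pair of relations~\eqref{eq:restore} by a \emph{mirror} pair, in which $Q$ is replaced by $-Q$ and $c_j$ by $-c_j-d_j$. Let $R=2\sum_jd_j$, summed over the original tests. Each noise is at most $R<Q$. Hence the two relations of any pair still force equal $y$-values, and then they have equal noise. The noise of a test and that of its mirror are congruent modulo $M_j$ to $Qy-c_j$ and $c_j+d_j-Qy$. Their sum is non-negative and congruent to $d_j$, so it is at least $d_j$. It can equal $d_j$ exactly when $Qy$ passes the test. So the budget can be met exactly when some $Qy$ passes all tests.

The graphs remain minors of members of the same families. A solvable system has a solution with all source values in $[-B,B]$. So we can compute an integer $Y\ge1$ of polynomial length such that this solution satisfies $0\le\xi_v-l_v\le Y$ for all $v$.

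Now take $\alpha$ and $\beta$ as in Lemma~\ref{lem:encode}, and again assume $l_v\le0$ at the sinks. Let $\nu_v=1$ at the noise sources and $\nu_v=0$ elsewhere, and put $\Lambda=R+2$. Give each non-sink the weight $w_v=\Lambda\beta_v-\nu_v\ge1$. Let $S$ be the sum of these weights, and give each non-sink the target $N=pSY^2$. Give each sink the target $a_v=-l_v$ and the weight $pN^{p-1}\Lambda(\alpha_v+1)$. Minimizing $f$ is the same as minimizing
\[
\Phi(x)=\frac{f(x)-SN^p}{pN^{p-1}}+\Lambda\sum_{v\text{ sink}}\alpha_va_v .
\]
Convexity gives $|N-z|^p\ge N^p-pN^{p-1}z$ for all real $z$. Together with~\eqref{eq:dual}, this yields
\[
\Phi(x)\ \ge\ \sum_v\nu_vx_v+\Lambda\Big(\sum_v\alpha_v\sigma_v(x)+\sum_{v\text{ sink}}|x_v-a_v|\Big).
\]
If $x$ is feasible and integral with $\Phi(x)\le R+\frac12$, then the bracket is zero and $\sum_v\nu_vx_v\le R$. So $x+l$ solves the budgeted system.

Conversely, let $x+l$ be a solution with $0\le x_v\le Y$ for all $v$. The only gap in the bound above comes from the convexity estimate. For $0\le z\le Y$ that gap is at most $\binom p2N^{p-2}Y^2$, by Taylor's theorem. Hence $\Phi(x)\le R+S(p-1)Y^2/(2N)\le R+\frac12$.
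\end{proof}

\section{Hardness in the Parameter and for Unary Inputs}\label{app:param}

\begin{thm}
The weighted integral $\ell_1$ problem on $k$-treelike graphs is W[1]-hard in $k$, even if deleting $k$ vertices leaves a forest.
\end{thm}

\begin{proof}
Bin Packing with unary sizes is W[1]-hard in the number $k$ of bins~\cite{JKMS}. Given positive sizes $g_i$ and capacity $b$, create a source $y_{ij}$ with interval $[0,1]$ for each item $i$ and bin $j$. Item $i$ has a sink whose children are $y_{i1},\dots,y_{ik}$ and a private source with interval $[-1,-1]$. Bin $j$ has a sink with a private source child whose interval is $[-b,0]$. Join each $y_{ij}$ to this sink by $g_i$ internally disjoint directed paths of length two. The solutions of this balance system correspond to the packings, and deleting the $k$ bin sinks leaves a forest. Now apply Lemma~\ref{lem:encode}.
\end{proof}

The last statement is routine. We include it because it shows that the large numbers in our reductions are necessary, unless $\mathrm P=\mathrm{NP}$.

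\begin{thm}
Let $p\ge1$ be an integer, let $\G$ be minor-closed, and let targets and weights be written in unary. Then $\IS_p(\G)$ is solvable in polynomial time if $\G$ excludes some planar graph, and it is NP-hard otherwise.
\end{thm}

\begin{proof}
In the first case $\G$ has bounded treewidth~\cite{RS}. An optimal vector costs at most $f(0)$, so it satisfies $|x_v-a_v|\le f(0)$ for all $v$. This bound is polynomial in the input length, so the dynamic program of Section~\ref{sec:alg}, centred at $a$, finds an optimum in polynomial time.

In the second case $\G$ contains all planar graphs. Apply the Set Cover reduction of~\cite{BLOY} to planar Vertex Cover~\cite{GJ}, on a graph with $m$ vertices, none isolated. Each vertex becomes a source of target $1$ and weight $1$. Each edge becomes a sink of target $1$ and weight $m+1$, whose children are its two ends. The underlying graph is planar. A feasible integral vector of cost at most $m$ has value $1$ at all sinks and values in $\{0,1\}$ at the sources. Its zeros form a vertex cover whose size is its cost, and every vertex cover arises in this way.
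\end{proof}

\end{document}
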